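# On the Limits of Transfer Learning: The Cost of the Task-Specific Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the transfer learning guarantee of Tripuraneni, Jordan and Jin (2020) can be improved. In their model, $t$ training tasks of the form $f_j\circ h$ supply $n$ samples each. Learning the shared representation $h\in\mathcal H$ is charged the complexity $C(\mathcal F)$ of every head $f_j\in\mathcal F$. For the squared loss, this leaves an error $C(\mathcal F)/n$ that does not decrease with $t$. We show that the minimax size of this term is, up to universal constants,
$$\frac{C(\mathcal F)^2}{n\,\min\{n,\ C(\mathcal F)+\log t\}}.$$
Thus no method improves on empirical risk minimization until the number of tasks is exponential in $C(\mathcal F)$. Beyond that point a different estimator does improve on it, and eventually reaches $(C(\mathcal F)/n)^2$. No number of tasks gives more. Under a mild condition on the size of $\mathcal H$, we obtain the end-to-end minimax rate in all sample sizes, both complexities and the task diversity. Our complexity measure covers finite classes, constrained linear heads and polynomial networks. The squared rate extends, up to logarithms, to every class of finite pseudo-dimension.

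## 1 Introduction

Representation learning pools data from many tasks so that a new task can be learned from few samples. The heads fitted to the training tasks are then discarded. It is not clear how accurately they had to be learned in the first place.

Tripuraneni et al. (2020) give a general theory of this procedure. There are $t$ training tasks with $n$ samples each, and a new task with $m$ samples. If the training tasks are $\nu$-diverse, two-stage empirical risk minimization (ERM) has excess risk
$$\tilde O\left(\frac1\nu\sqrt{\frac{C(\mathcal H)+tC(\mathcal F)}{nt}}+\sqrt{\frac{C(\mathcal F)}m}\right)\tag{1}$$
on the new task. For well-specified regression with the squared loss, localization removes the square roots. In both forms, the contribution of $tC(\mathcal F)$ stays fixed as tasks are added. For linear representations with unconstrained linear heads, moment methods avoid this contribution. One might therefore suspect that it is an artifact of ERM.

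> **For general heads, how far can more training tasks make up for having few samples in each?**

We answer this question up to constants. Informally, the worst-case minimax excess risk for the squared loss is
$$\frac{C(\mathcal F)}m+\min\left\{\frac{C(\mathcal H)}m,\ \frac1\nu\left(\frac{C(\mathcal H)}{nt}+\frac{C(\mathcal F)^2}{n\min\{n,\ C(\mathcal F)+\log t\}}\right)\right\}.$$
Theorem 3 is the formal statement. Writing $D=C(\mathcal F)\le n$, the last term has three regimes.

| Number of tasks | Cost of the training heads |
|---|---|
| $\log t\lesssim D$ | $D/n$ |
| $D\lesssim\log t\lesssim n$ | $D^2/(n\log t)$ |
| $\log t\gtrsim n$ | $(D/n)^2$ |

We make three contributions.

- We prove a lower bound for every algorithm and every number of tasks. It holds with a known covariate distribution, and with linear heads whose coefficients lie in a prescribed set.
- We construct a matching estimator that does not know the covariate distribution. It measures how far the tasks are from a candidate model more finely than any one task can be learned. The main tool is an estimator of high powers of a distance whose variance is governed by the dimension of a span of tensors.
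- We apply these methods to polynomial heads, neural network heads and robust regression. In particular, for the absolute loss, the first term of (1) is optimal for all $t\le e^{C(\mathcal F)/2}$.

### 1.1 Related Work

General guarantees for learning a shared representation go back to Baxter (2000) and Maurer et al. (2016). Following Tripuraneni et al. (2020), Xu and Tewari (2021) studied diversity for nonlinear heads. Watkins et al. (2023) proved optimistic rates, and Zhang et al. (2024) treated dependent data and unequal covariate distributions. These analyses of ERM retain a per-task term, as does that of Du et al. (2021). Minimax results for shared linear subspaces appear in Tripuraneni et al. (2021) and Cai et al. (2026), and their rates have no term that persists as $t$ grows. We know of no earlier determination of that term for general heads.

Aliakbarpour et al. (2024) ask a closely related question for classification. With noiseless labels, they learn a representation for halfspace heads in $\mathbb R^r$ from $r+2$ samples per task and exponentially many tasks. Their agnostic guarantees use enough samples to learn each head. We consider noisy labels and determine the full trade-off between $n$ and $t$.

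The closest rates come from learning a population of coin biases. Given $n$ flips of each of $t$ coins, Tian et al. (2017) obtain the optimal Wasserstein error $1/n$ for large $t$. They also treat several parameters per individual, with constants depending on the dimension. Vinayak et al. (2019) obtain $1/\sqrt{n\log t}$ in an intermediate range. The shape of our rate in fixed dimension is theirs. We identify the dependence on the dimension, allow nonlinear classes with exponentially large linear span, and carry the result through to transfer.

Our proofs use several known ideas:

- moment matching and polynomial approximation (Lepski et al., 1999), localized by a pilot sample (Han et al., 2018);
- estimation through pairwise tests (Birgé, 1983);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- composition of moment-matching distributions, as for dual polynomials (Sherstov, 2013).

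Lemma 2 uses the tensor-power argument of Welch (1974), and is related to the covering bounds of Diakonikolas and Kane (2020).

## 2 Preliminaries

**Notation.** We write $[t]=\{1,\dots,t\}$, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. The letters $K$ and $c$ denote positive universal constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide only such constants. For functions, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L_2(P)$, where $P$ is the covariate distribution.

### 2.1 Transfer learning with a shared representation

Let $\mathcal H$ be a class of maps $\mathcal X\to\mathbb R^r$, and let $\mathcal F$ be a class of heads $\mathbb R^r\to\mathbb R$. Task $j\in\{0,\dots,t\}$ has target $g_j=f_j^\star\circ h^\star$. Its covariates have law $P$, and the law of a label depends on $x$ through $g_j(x)$. We observe $n$ samples from each training task $j\in[t]$ and $m$ samples from the new task $j=0$, all independent.

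The *transfer learning risk* of a predictor $\hat g$ is its excess risk on task $0$. For the squared loss, with $g_j(x)=\mathbb E[y\mid x]$, it equals $\|\hat g-g_0\|^2$. The task-averaged and worst-case representation differences of Tripuraneni et al. (2020) are then
$$\bar d(h)=\frac1t\sum_{j=1}^t\operatorname{dist}(g_j,\mathcal F\circ h)^2,\qquad d(h)=\sup_{f\in\mathcal F_0}\operatorname{dist}(f\circ h^\star,\mathcal F\circ h)^2,$$
where $\mathcal F_0\ni f_0^\star$ is a class of possible new heads. For other losses, excess risks replace squared distances.

The training tasks are **$\nu$-diverse** over $\mathcal F_0$ if $d(h)\le\bar d(h)/\nu$ for all $h\in\mathcal H$. This is their $(\nu,0)$-diversity. Unless stated otherwise, $\mathcal F_0=\{f_0^\star\}$.

### 2.2 Model complexity

We take $C(\mathcal H)=\log|\mathcal H|$. For heads, we use a measure that includes both log-cardinality and linear dimension.

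**Definition 1.** Let $\rho_{\mathcal F}(i)=\dim\operatorname{span}\{(1,f)^{\otimes i}:f\in\mathcal F\}$. The **algebraic dimension** $C(\mathcal F)$ is the least $D\ge1$ such that
$$\rho_{\mathcal F}(i)\le e^D(1+i/D)^D\qquad\text{for all }i\ge0.$$

Equivalently, $\rho_{\mathcal F}(i)$ counts the polynomials of degree at most $i$ in the values of $f$ that are linearly independent on $\mathcal F$. The right side increases with $D$ and is at most $e^{D+i}$.

**Lemma 1.**

1. A finite class has $C(\mathcal F)\le\max\{1,\log|\mathcal F|\}$.
2. Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ for an arbitrary $\Theta\subset\mathbb R^p$. If $f_\theta(z)$ is a polynomial in $\theta$ of degree at most $\Delta\ge1$ for every $z$, then $C(\mathcal F)\le p\log(e\Delta)$.
3. A union of $M$ classes of dimension at most $D$ has dimension at most $D+\log M$.

*Proof.* We have $\rho_{\mathcal F}\le|\mathcal F|$, and $\rho$ is subadditive under unions. In the second case, $\rho_{\mathcal F}(i)\le\binom{p+\Delta i}{p}\le(e\Delta)^p(1+i/p)^p$. ∎

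## 3 Main Results

We first give an improved guarantee for the training phase. We then give matching lower bounds and combine the two. Throughout this section we use the squared loss and assume the following.

**Assumption 1 (Boundedness and realizability).** The labels and all functions in $\mathcal F\circ\mathcal H$ take values in $[-1,1]$. Moreover, $h^\star\in\mathcal H$, and every task satisfies $f_j^\star\in\mathcal F$ and $\mathbb E[y\mid x]=g_j(x)$.

The numbers $D,C\ge1$ denote upper bounds on $C(\mathcal F)$ and $C(\mathcal H)$, respectively.

### 3.1 Learning shared representations

**Theorem 1.** Let $\beta\in(0,1)$ and $C_\beta=C+\log(1/\beta)$. There is an estimator $\hat h\in\mathcal H$, not depending on $P$, such that under Assumption 1, with probability at least $1-\beta$,
$$\bar d(\hat h)\lesssim\frac{C_\beta}{nt}+\frac{D^2}{n\min\{n,\ D+\log_+(t/C_\beta)\}}.$$

To compare $h$ with a competitor $h'$, the estimator places a narrow polynomial bump at each point of a net of $(\mathcal F\circ h)\cup(\mathcal F\circ h')$. It weights each bump by the squared distance from its center to $\mathcal F\circ h$. A polynomial in $g_j$ can be estimated almost without bias even when $g_j$ itself is poorly known. Averaging over tasks then controls the variance.

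ERM does not attain this rate, for the reason identified by Neyman and Scott (1948).

**Proposition 1.** For all $1\le D\le n$, there is an instance satisfying Assumption 1, with $C(\mathcal F)\le D$ and $|\mathcal H|=2$, on which joint ERM has $\bar d(\hat h)\ge D/(8n)$ with probability tending to one as $t\to\infty$.

### 3.2 Lower bounds for transferring to new tasks

Define
$$\lambda=\min\{n,\ D+\log t\},\qquad\psi=\frac C{nt}+\frac{D^2}{n\lambda}.$$

**Theorem 2.** There is a universal constant $K_0$ with the following property. Let $K_0\le C\le e^{D/K_0}$, let $n,t,m\ge1$, and let $\nu\in(0,1]$. There exist a known distribution $P$, classes with $C(\mathcal F)\le D$ and $C(\mathcal H)\le C$, and a family of $\nu$-diverse instances satisfying Assumption 1, such that:

1. Every $\hat h\in\mathcal H$ computed from the training data has $\bar d(\hat h)\gtrsim\min\{1,\psi\}$ with probability at least $1/2$ on some instance.
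2. Every predictor $\hat g$ computed from all the data has
$$\|\hat g-g_0\|^2\gtrsim\min\{1,\ C/m,\ \psi/\nu\}$$
with probability at least $1/2$ on some instance.

The heads are linear maps of norm at most $2$. If $\nu\le1/80$, diversity holds over all of $\mathcal F$.

The predictor need not belong to $\mathcal F\circ\mathcal H$. The cap $C/m$ is necessary, since a learner may ignore the training tasks.

In the main construction, the representation determines which translate of a lattice contains each training task. The translates are well separated, which gives diversity. Yet they support distributions with identical moments up to degree $\lambda$, which hides the representation.

### 3.3 The end-to-end minimax rate

For given classes, consider the infimum of all $\varepsilon$ for which some learner has transfer learning risk at most $\varepsilon$, with probability at least $3/4$, on every $\nu$-diverse instance satisfying Assumption 1. Let $\mathfrak M$ be the supremum of this quantity over classes with $C(\mathcal F)\le D$ and $C(\mathcal H)\le C$.

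**Theorem 3.** If $K_0\le C\le e^{D/K_0}$, then for all $n,t,m\ge1$ and $\nu\in(0,1]$,
$$\mathfrak M\asymp\min\left\{1,\ \frac Dm+\min\left\{\frac Cm,\ \frac1\nu\left(\frac C{nt}+\frac{D^2}{n\min\{n,D+\log t\}}\right)\right\}\right\}.$$

The condition allows $C(\mathcal H)$ to be exponentially larger than $C(\mathcal F)$. The theorem identifies the best guarantee expressible through the two complexities and the diversity. Particular classes can be easier.

## 4 Applications

### 4.1 Constrained Linear and Polynomial Heads

Lemma 1 gives $D\lesssim s\log(er/s)$ for $s$-sparse linear heads in $\mathbb R^r$. This holds under arbitrary further constraints, such as quantized coefficients. For a network with $p$ weights, depth $\ell$ and quadratic activations, it gives $D\lesssim p\ell$.

For these classes, Theorem 1 shows that reaching $\bar d(\hat h)\le\varepsilon$ with constant probability takes at most a constant times
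$$\frac C{t\varepsilon}+\frac{D^2}{\varepsilon\,(D+\log_+(t/C))}+\frac D{\sqrt\varepsilon}$$
samples per task. Learning a single head to the same accuracy can require order $D/\varepsilon$ samples.

### 4.2 Neural Network Heads

ReLU and sigmoid heads can have infinite algebraic dimension. The improvement for large $t$ nevertheless follows from metric entropy alone, and it allows infinite $\mathcal H$.

**Theorem 4.** Let Assumption 1 hold. Suppose that the $L_2(Q)$ covering numbers of $\mathcal F\circ\mathcal H$ are bounded uniformly over probability measures $Q$ at each scale. Let $\delta_0\in(0,1]$ and $E\ge1$. Suppose that, for every $Q$ and $h$, each $\delta_0$-separated subset of $\mathcal F\circ h$ in $L_2(Q)$ has at most $e^E$ elements.

If $n\delta_0\ge KE$, there is an estimator with $\bar d(\hat h)\lesssim\delta_0^2$ with probability tending to one as $t\to\infty$, uniformly over instances.

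The usual balance for learning one task is $E\asymp n\delta_0^2$. With enough tasks, the balance $E\asymp n\delta_0$ suffices for learning the representation.

For heads of pseudo-dimension $p$, we may take $E\asymp p\log(2/\delta_0)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). This gives
$$\bar d(\hat h)\lesssim\left(\frac{p\log(en)}n\right)^2.$$
The heads in our lattice construction lie in a union of $e^{O(D)}$ affine spaces of dimension at most $D$, so they have pseudo-dimension $O(D)$. The displayed rate is therefore optimal up to its logarithmic factor, for $p$ above a universal constant.

### 4.3 Robust Regression

Finally, we return to the form (1), which is stated for Lipschitz losses.

**Theorem 5.** Let $C,D\ge K_0$, $t\le e^{D/2}$, $n,m\ge1$ and $\nu\in(0,1]$. For the absolute loss, there are finite classes with $\log|\mathcal F|\le D$ and $\log|\mathcal H|\le C$, and a family of bounded, realizable instances, with the following properties. The heads are $1$-Lipschitz, each $g_j$ is Bayes optimal, and the tasks are $\nu$-diverse over all of $\mathcal F$. Every learner has, on some instance and with probability at least $1/2$,
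$$\text{Transfer Learning Risk}\gtrsim\min\left\{1,\ \sqrt{\frac Cm},\ \frac1\nu\sqrt{\frac{C+tD}{nt}}\right\}.$$

Thus, in this range of $t$, the first term of (1) is optimal up to its hidden logarithms whenever it improves on learning in isolation.

## 5 Conclusion

The sample complexity $C(\mathcal H)+tC(\mathcal F)$ is optimal for up to exponentially many tasks. With more tasks, the cost of the heads falls slowly and then stops at the square of the single-task rate.

Our estimator is not computationally efficient, and it uses realizability. For classes controlled only by entropy, we have not determined how many tasks Theorem 4 needs. In the lower bounds on transfer risk, the new task is linked to the training tasks through the structure of $\mathcal H$, as the definition of diversity allows. Stronger notions of relatedness could permit better rates. The lower bound on $\bar d$ does not use this link.

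# Appendices

**Notation.** We write $\|\cdot\|_Q$, $\langle\cdot,\cdot\rangle_Q$ and $\operatorname{dist}_Q$ for the geometry of $L_2(Q)$. A set is $\delta$-separated if its pairwise distances are at least $\delta$. The empirical squared loss on task $j$ is $\hat R_j$. We make the usual measurability assumptions. Minimizers that do not exist may be replaced by arbitrarily accurate approximate minimizers.

## A Proofs in Section 3

### A.1 Entropy and Localization

**Lemma 2.** Suppose that $C(\mathcal F)\le D$. For every $h$, every probability measure $Q$, and all $R\ge\delta>0$, an $L_2(Q)$ ball of radius $R$ contains at most $(2R/\delta)^{21D}$ points of any $\delta$-separated subset of $\mathcal F\circ h$.

*Proof.* First let $a_1,\dots,a_M$ be $R/2$-separated points of $\mathcal F\circ h$ in a ball with center $b$. Put $v_s=(a_s-b)/R$, and let $w_s$ be the unit vector in the direction $(1,v_s)$. For $s\ne s'$, Cauchy–Schwarz gives
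$$1-\langle w_s,w_{s'}\rangle^2\ge\frac{\|v_s-v_{s'}\|_Q^2}{(1+\|v_s\|_Q^2)(1+\|v_{s'}\|_Q^2)}\ge\frac1{16}.$$
The vectors $(1,v_s)$ are images of vectors $(1,f)$ under one linear map. The Gram matrix $\Gamma$ of the tensors $w_s^{\otimes i}$ therefore satisfies
$$\rho_{\mathcal F}(i)\ge\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}\Gamma^2}\ge\frac1{1/M+(15/16)^i}.$$
For $i=\lceil100D\rceil$, we have $\rho_{\mathcal F}(i)\le(102e)^D\le e^{5.7D}$ and $(15/16)^i\le e^{-6.45D}$. Hence $M\le2e^{5.7D}\le e^{7D}$.

The part of $\mathcal F\circ h$ in any ball is thus covered by at most $e^{7D}$ balls of half the radius. Iterate this $\lfloor\log_2(2R/\delta)\rfloor+1\le2\log_2(2R/\delta)$ times. Each resulting ball contains at most one point of a $\delta$-separated set, and $14/\log2<21$. ∎

We use the following special case of Bartlett et al. (2005, Theorem 3.3). Here $\mathbb E_N$ is the average over $N$ i.i.d. observations $Z_i$, and the $\sigma_i$ are independent random signs.

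**Fact 1.** Let $\mathcal U$ consist of functions with $|\phi|\le4$ and $\mathbb E\phi^2\le16\,\mathbb E\phi$. Suppose that
$$\mathbb E\sup_{\phi\in\mathcal U:\,\mathbb E\phi\le s}\frac1N\sum_i\sigma_i\phi(Z_i)\le\sqrt{s\Delta/N}\qquad\text{for all }s\ge\Delta/N.$$
Then for $\kappa\in(0,1/2]$ and $u>0$, with probability at least $1-2e^{-u}$, every $\phi\in\mathcal U$ satisfies
$$|\mathbb E_N\phi-\mathbb E\phi|\le\kappa\,\mathbb E\phi+\frac{K(\Delta+u)}{\kappa N}.$$

**Lemma 3.** There is a universal $K_1$ such that, for each $j$ and $h$, with probability at least $1-2e^{-u}$, every $a\in\mathcal F\circ h$ satisfies
$$\left|\hat R_j(a)-\hat R_j(g_j)-\|a-g_j\|^2\right|\le\tfrac12\|a-g_j\|^2+K_1(D+u)/n.$$
For $j=0$, replace $n$ by $m$.

*Proof.* Consider the functions $a-g_j$ with $a\in(\mathcal F\circ h)\cup\{g_j\}$ and $\|a-g_j\|^2\le s$. Let $\mathfrak R$ be their Rademacher complexity, and let $\hat s$ be the supremum of their squared empirical norms.

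Lemma 2 and Dudley's integral give $\mathfrak R\lesssim\sqrt{D\,\mathbb E\hat s/n}$. Symmetrization and contraction give $\mathbb E\hat s\le s+8\mathfrak R$. Thus $\mathfrak R\lesssim\sqrt{sD/n}+D/n$.

The excess loss $\phi=(y-a)^2-(y-g_j)^2$ has mean $\|a-g_j\|^2$ and is $4$-Lipschitz in $a$. By contraction, Fact 1 applies with $\Delta\asymp D$. Take $\kappa=1/2$. ∎

Define
$$\xi_{j,h}=\sup_{a\in\mathcal F\circ h}\left\{\tfrac12\|a-g_j\|^2-\hat R_j(a)+\hat R_j(g_j)\right\}.$$
These variables are independent over $j$, and
$$\Pr\{n\xi_{j,h}>K_1(D+u)\}\le2e^{-u}.\tag{2}$$
Hence $\mathbb E\exp(n\xi_{j,h}/(2K_1))\le3e^{D/2}$. Markov's inequality and a union bound over $h$ show that joint ERM satisfies, with probability at least $1-\beta$,
$$\bar d(\hat h)\le\frac1t\sum_j\|\hat f_j\circ\hat h-g_j\|^2\le\frac2t\max_h\sum_j\xi_{j,h}\lesssim\frac{C_\beta}{nt}+\frac Dn.\tag{3}$$

### A.2 Training Phase Upper Bound

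We construct the estimator of Theorem 1. Put
$$k=\lceil22D\rceil,\qquad\Lambda=\min\{n/6,\ \log_+(t/C_\beta)/60\}.$$
If $\Lambda<34k$, the minimum in Theorem 1 is $O(D)$, and (3) proves the theorem. Otherwise let $q\ge17$ be the largest odd integer with $2kq\le\Lambda$. For a sufficiently large universal constant $K_2$, set
$$L=2kq,\qquad R^2=K_2L/n,\qquad\delta=R/q,\qquad\eta=e^{-6L},\qquad\kappa=e^{-15L}.$$
Then $n\ge6L$, $t\ge e^{60L}C_\beta$, and $L\gtrsim\min\{n,D+\log_+(t/C_\beta)\}$. Since $\delta^2=4K_2k^2/(nL)$, it suffices to achieve $\bar d(\hat h)\lesssim\delta^2$.

**Estimating the geometry.** Take three disjoint parts of size $\lfloor n/3\rfloor$ from each task's sample. Let $Q$ be the empirical distribution of the covariates in all the first parts. Let $\mathcal E$ be the event that
$$\left|\|a-a'\|_Q^2-\|a-a'\|^2\right|\le\kappa\left(\|a-a'\|^2+\delta^2\right)\quad\text{for all }a,a'\in\mathcal F\circ\mathcal H.\tag{4}$$

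For a fixed pair of representations, the differences $a-a'$ lie in a linear space of dimension at most $2e^{D+1}$. By Cauchy–Schwarz and contraction, Fact 1 applies to their squares with $\Delta\asymp e^D$. After a union bound over pairs at total failure probability $\beta/3$, its additive error is at most $K(e^D+C_\beta)/(\kappa nt)$. This is at most $\kappa\delta^2$, because $\delta^2\ge K_2/(nq)$ and $t\ge e^{60L}C_\beta$. Thus $\Pr(\mathcal E)\ge1-\beta/3$.

In Lemmas 4–7 we condition on the first parts and assume $\mathcal E$. Every difference $v=a-a'$ then satisfies
$$\|v\|^2\le2\max\{\|v\|_Q,\delta\}^2,\qquad\text{and}\qquad\|v\|^2\ge\tfrac12\|v\|_Q^2\ \text{ if }\|v\|_Q\ge\delta.\tag{5}$$

**A polynomial measure of distance.** Fix an ordered pair $(h,h')$. Put $A=\mathcal F\circ h$ and $G=A\cup(\mathcal F\circ h')$. Let $\mathcal N$ be a maximal $\delta$-separated subset of $G$ in $L_2(Q)$. By Lemma 2,
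$$\text{a ball of radius }r\ge\delta\text{ contains at most }(2r/\delta)^k\text{ points of }\mathcal N.\tag{6}$$
For $r=sR$ with $s\ge1$, this bound is at most $e^{sL/2}$.

Let $T_q$ be the Chebyshev polynomial of degree $q$, and define
$$J(r)=\left(\frac{2T_q(r/R)}{qr/R}\right)^{4k}=\sum_{i=0}^Lc_i(r/R)^{2i}.$$
The expansion holds because $q$ is odd. The absolute coefficients of $T_q$ sum to at most $(1+\sqrt2)^q$, so $\sum_i|c_i|\le e^{2L}$. The identity $|T_q(\sin\theta)|=|\sin q\theta|$, together with $\sin x\ge2x/\pi$ on $[0,\pi/2]$, gives
$$J\ge0,\qquad J(r)\ge1\ \text{ for }0\le r\le\delta,\qquad J(r)\le(2\delta/r)^{4k}\ \text{ for }0<r\le R.\tag{7}$$
Give each $b\in\mathcal N$ the weight
$$w_b=\min\{\operatorname{dist}_Q(b,A),R\}^2\ \mathbf 1\{\operatorname{dist}_Q(b,A)\ge8\delta\}.$$

**Lemma 4.** Let $g\in G$. Let $p_b\in[0,1]$, with $p_b\ge1/2$ whenever $\|g-b\|_Q\le\delta$. Define
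$$\Sigma(g)=\sum_{b\in\mathcal N:\ \|g-b\|_Q\le R}w_b\,p_b\,J(\|g-b\|_Q).$$
Then $\Sigma(g)\ge\frac14\min\{\operatorname{dist}(g,A),R\}^2-28\delta^2$. If $g\in A$, then $\Sigma(g)\le\delta^2$.

*Proof.* Write $r=\operatorname{dist}_Q(g,A)$. If $r\ge9\delta$, a net point within $\delta$ of $g$ contributes at least $\frac12(8/9)^2\min\{r,R\}^2$. All terms are nonnegative, so in every case $\Sigma(g)\ge\frac13\min\{r,R\}^2-27\delta^2$. By (4), $r^2\ge\frac34\operatorname{dist}(g,A)^2-\delta^2/4$. This proves the first claim.

If $g\in A$, then $w_b\le\|g-b\|_Q^2$, and $w_b=0$ when $\|g-b\|_Q<8\delta$. Summing over dyadic shells with (6) and (7),
$$\Sigma(g)\le\delta^2\sum_{i\ge3}2^{(i+2)k}\,4^{i+1}\,2^{-4k(i-1)}\le\delta^2.\qquad∎$$

**Estimating one bump.** Consider a task with regression function $g\in G$. For $b\in\mathcal N$, write $u=\|g-b\|_Q/R$ and $\bar u=\max\{1,u\}$.

The linear span of $G$ can have dimension exponential in $D$. Multiplying $L$ estimates of $u^2$ could therefore give variance exponential in $DL$. We instead estimate each power directly in the span of the corresponding tensors.

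**Lemma 5.** There is a statistic $\hat J_b$, computed from the third part of the task's sample, such that
$$(\mathbb E\hat J_b^2)^{1/2}\le e^{12L}\bar u^{2L},\qquad\text{and}\qquad|\mathbb E\hat J_b-J(uR)|\le e^{-L}\ \text{ if }u\le1.$$

*Proof.* Fix $1\le i\le L$. Put $\Phi(a)=((a-b)/R)^{\otimes i}\in L_2(Q)^{\otimes i}$ and $G_b=\{a\in G:\|a-b\|_Q\le R\}$. The span of $\Phi(G_b)$ has dimension
$$N\le2\rho_{\mathcal F}(i)\le2e^{D+L}\le e^{2L}.$$
Choose $a_1,\dots,a_N\in G_b$ whose images have absolute determinant, within this span, at least half the supremum. By Cramer's rule, every element of $\Phi(G_b)$ is a combination of the $\Phi(a_s)$ with coefficients in $[-2,2]$.

Let $\Gamma$ be the Gram matrix of the $\Phi(a_s)$. Put $M=(\Gamma+\eta I)^{-1}$ and $v_s=\langle\Phi(g),\Phi(a_s)\rangle$. If $u\le1$, then
$$0\le u^{2i}-v^\top Mv=\min_{\gamma\in\mathbb R^N}\left\{\Big\|\Phi(g)-\sum_s\gamma_s\Phi(a_s)\Big\|^2+\eta\sum_s\gamma_s^2\right\}\le4\eta N.\tag{8}$$

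Take $2L$ disjoint batches of size at least $n/(12L)$ from the third part. Let $Z_{l,s}$ be the average of $R^{-2}(y-b(x))(a_s(x)-b(x))$ over batch $l$. Its mean is $z_s=R^{-2}\langle g-b,a_s-b\rangle$. By (5),
$$|z_s|\le2\bar u,\qquad\operatorname{Var}Z_{l,s}\le\frac{96L}{nR^2}\le1.$$
Define
$$V_s=\prod_{l=1}^iZ_{l,s},\qquad V'_s=\prod_{l=L+1}^{L+i}Z_{l,s},\qquad U_i=V^\top MV'.$$
Finally, set $U_0=1$ and $\hat J_b=\sum_ic_iU_i$.

The batches are independent and $\|M\|_{\rm op}\le1/\eta$, so $(\mathbb EU_i^2)^{1/2}\le\eta^{-1}N(5\bar u^2)^i$. Summing against $|c_i|$ gives the first claim.

Now let $u\le1$. Polarization, (4) and (5) give
$$|z_s-R^{-2}\langle g-b,a_s-b\rangle_Q|\le8\kappa.$$
Both numbers on the left are at most $2$ in absolute value. Hence $\tilde v_s=z_s^i$ satisfies $|\tilde v_s-v_s|\le4^{L+1}\kappa$. Since $\mathbb EU_i=\tilde v^\top M\tilde v$,
$$|\mathbb EU_i-v^\top Mv|\le8^{L+1}\kappa N/\eta\le e^{3L}\kappa N/\eta.\tag{9}$$
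By (8) and (9), the bias of $\hat J_b$ is at most $e^{2L}(4\eta e^{2L}+e^{5L}\kappa/\eta)=5e^{-2L}\le e^{-L}$. ∎

**Discarding distant bumps.** The polynomial $J$ grows outside $[0,R]$, so we use the second part of the sample to localize it. Let $\tilde R$ be the empirical squared loss on that part, and put
$$I_b=\mathbf 1\left\{\tilde R(b)\le\tilde R(b')\text{ for every }b'\in\mathcal N\text{ with }\|b'-b\|_Q\ge R/2\right\}.$$

**Lemma 6.** If $\|g-b\|_Q\le\delta$, then $\mathbb EI_b\ge1/2$. If $u>1$, then $\mathbb EI_b\le e^{-40Lu^2}$.

*Proof.* Let $a,a'\in G$ satisfy $\|a-g\|_Q\le\delta$ and $\|a-a'\|_Q\ge R/2$. By (5) and $q\ge16$, we have $\|a-g\|\le\|a-a'\|/4$. The loss difference $(y-a')^2-(y-a)^2$ therefore has mean at least $\|a-a'\|^2/2$. It is bounded by $4$ in absolute value and has second moment at most $16\|a-a'\|^2$. For large $K_2$, Bernstein's inequality and (5) give
$$\Pr\{\tilde R(a')\le\tilde R(a)\}\le\exp\left(-160L\|a-a'\|_Q^2/R^2\right).$$

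For the first claim, take $a=b$ and sum over shells of width $R/2$. This gives $\Pr(I_b=0)\le\sum_{l\ge1}e^{lL-40l^2L}\le1/2$.

For the second, take $a'=b$ and let $a$ be a net point within $\delta$ of $g$. Then $\|a-b\|_Q\ge uR/2$, and $I_b=1$ requires $\tilde R(b)\le\tilde R(a)$. ∎

**Lemma 7.** For every $g\in G$, the statistic $X=\sum_{b\in\mathcal N}w_bI_b\hat J_b$ satisfies
$$(\mathbb EX^2)^{1/2}\le e^{13L}\delta^2,\qquad\mathbb EX\ge\tfrac14\min\{\operatorname{dist}(g,A),R\}^2-29\delta^2.$$
If $g\in A$, then $\mathbb EX\le2\delta^2$.

*Proof.* The variables $I_b$ and $\hat J_b$ are independent, and $w_b\le R^2\le e^{L/4}\delta^2$. For $u>1$, Lemmas 5 and 6 bound the root mean square of $I_b\hat J_b$ by
$$e^{-20Lu^2}e^{12L}u^{2L}\le e^{-7Lu^2}.$$
The terms with $u>1$ thus have total root mean square at most $R^2\sum_{l\ge1}e^{lL-7l^2L}\le\delta^2/2$.

At most $e^{L/2}$ terms have $u\le1$. Their total root mean square is at most $R^2e^{12.5L}$, and their total bias is at most $R^2e^{-L/2}\le\delta^2/2$. This proves the second-moment bound. It also gives $|\mathbb EX-\Sigma(g)|\le\delta^2$ with $p_b=\mathbb EI_b$. Apply Lemma 4. ∎

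*Proof of Theorem 1.* Let $\bar X_j(h,h')$ be the statistic $X$ for task $j$, clipped to $[-B,B]$ with $B=e^{26L}\delta^2$. Clipping changes its mean by at most $\mathbb EX^2/B\le\delta^2$. To account for distances larger than $R$, put
$$W_j(h,h')=\Big(\inf_{\mathcal F\circ h}\hat R_j-\inf_{\mathcal F\circ h'}\hat R_j-R^2/8\Big)_+.$$
The estimator is
$$\hat h\in\arg\min_h\max_{h'}S(h,h'),\qquad S(h,h')=\frac1t\sum_{j=1}^t\left(\bar X_j(h,h')+W_j(h,h')\right).$$

For pairs containing $h^\star$, every $g_j$ belongs to $G$. There are at most $2e^C$ such pairs. Given the first parts, Hoeffding's inequality puts the averages of $\bar X_j$ for all these pairs within $\delta^2$ of their means, except with probability $4e^C\exp(-te^{-52L}/2)\le\beta/3$.

Next let $\zeta_{j,h}=(\xi_{j,h}-R^2/8)_+$. If $K_2\ge16K_1$, then (2) gives $\Pr(n\zeta_{j,h}>K_1u)\le2e^{-L-u}$. Hence $\mathbb E\exp(n\zeta_{j,h}/(2K_1))\le1+2e^{-L}$. With unconditional probability at least $1-\beta/3$,
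$$\max_h\sum_j\zeta_{j,h}\le\frac{2K_1}n\left(2te^{-L}+C_\beta+\log3\right)\le t\delta^2.$$

Work on these two events and $\mathcal E$. Write $r_j=\operatorname{dist}(g_j,\mathcal F\circ h)$. Since $g_j\in\mathcal F\circ h^\star$, the definition of $\xi$ gives
$$W_j(h^\star,h')\le\zeta_{j,h'},\qquad W_j(h,h^\star)\ge(r_j^2/2-R^2/4)_+-\zeta_{j,h}.$$
Also, $\frac14\min\{r,R\}^2+(r^2/2-R^2/4)_+\ge r^2/4$ for all $r\ge0$. Lemma 7 now yields, for all $h$ and $h'$,
$$S(h^\star,h')\le5\delta^2,\qquad S(h,h^\star)\ge\bar d(h)/4-32\delta^2.$$
Consequently $\bar d(\hat h)\le148\delta^2$. ∎

*Proof of Proposition 1.* Let $k=\lfloor D\rfloor$, let $x$ be uniform on $[k]$, and let the labels be independent fair signs. Take linear heads with coefficients in $\{\pm\epsilon\}^k$, where $\epsilon=\frac12\sqrt{k/n}$. Let $h^\star=0$ and $h'(x)=e_x$.

For one task, put $S_p=\sum_iy_i\mathbf 1\{x_i=p\}$. Since $\mathbb ES_p^2=n/k$ and $\mathbb ES_p^4\le4(n/k)^2$, Hölder's inequality gives $\mathbb E|S_p|\ge\frac12\sqrt{n/k}$. The optimized empirical loss of $h'$ minus that of $h^\star$ is $\epsilon^2-(2\epsilon/n)\sum_p|S_p|$. Its mean is at most $-\epsilon^2$. By the law of large numbers, ERM selects $h'$ with probability tending to one, and $\bar d(h')=\epsilon^2\ge D/(8n)$. ∎

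### A.3 Lower Bounds

In both constructions, labels are signs with conditional mean $g_j(x)$. Let $\mathbb P_0$ denote the law under which labels are independent fair signs. Relative to $\mathbb P_0$, a sample of size $n$ from $g$ has density $p_g=\prod_i(1+y_ig(x_i))$, and
$$\mathbb E_0[p_gp_{g'}]=(1+\langle g,g'\rangle)^n.\tag{10}$$
In particular, its Kullback–Leibler divergence from $\mathbb P_0$ is at most $n\|g\|^2$.

We use Fano's inequality in the following form. Suppose that $v$ is uniform on $\mathcal V$, and that each conditional law of the data has divergence at most $I$ from one fixed law. Then any guess of $v$ is correct with probability at most $(I+\log2)/\log|\mathcal V|$.

**The orthogonal construction.** Let $|\mathcal V|=\lfloor e^C\rfloor$ and $W=\lfloor e^D\rfloor-1$. Take distinct characters $\chi_{w,v}$ of a Boolean cube with uniform measure, indexed by $0\le w\le W$ and $v\in\mathcal V$. These are orthonormal, sign-valued functions. For $\epsilon,\tau\in(0,1]$, put
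$$h_v=(\chi_{w,v})_{w=0}^W,\qquad f_0(z)=\tau z_0,\qquad f_w(z)=\epsilon z_w\quad(w\in[W]).$$
Choose $v$ uniformly and let $h^\star=h_v$. The new head is $f_0$. The training heads are independent and uniform on $\{f_1,\dots,f_W\}$.

Given $v$, (10) shows that one training task has $\chi^2$-divergence $((1+\epsilon^2)^n-1)/W$ from $\mathbb P_0$. The Kullback–Leibler divergence of all the data is therefore at most
$$t\min\{n\epsilon^2,\ e^{n\epsilon^2}/W\}+m\tau^2.\tag{11}$$
For $v'\ne v$, orthogonality gives $\bar d(h_{v'})\ge\epsilon^2$. Keeping the head while changing the representation costs $2\tau^2$ for $f_0$ and $2\epsilon^2$ for any other head. Choose
$$\epsilon^2=\min\left\{1,\frac C{20nt}\right\},\qquad\tau^2=\min\left\{1,\frac C{20m},\frac{\epsilon^2}{2\nu}\right\}.$$
Every instance is then $\nu$-diverse, over all of $\mathcal F$ if $\nu\le1/2$.

By (11), every guess of $v$ fails with probability at least $1/2$. A predictor with risk less than $\tau^2/2$ determines $v$, as does a representation with $\bar d<\epsilon^2$. This proves Theorem 2 with $C/(nt)$ in place of $\psi$.

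**The lattice construction.** We need many separated sets that carry the same moments.

**Lemma 8.** For all integers $k,q\ge1$, there are a linear code $\mathcal L\subset\mathbb F_2^k$ and at least $2^{0.4k}$ of its cosets with pairwise Hamming distances greater than $k/20$. For each of these cosets $u+\mathcal L$, there is a distribution $\pi_u$ on
$$\{\theta\in\{0,\dots,q\}^k:\ \theta\bmod2\in u+\mathcal L\}$$
whose moments of total degree at most $kq/20$ equal those of $\pi=\operatorname{Bin}(q,1/2)^{\otimes k}$.

*Proof.* A Hamming ball of radius $k/20$ has size $B\le2^{0.29k}$. Let $\mathcal L^\perp$ be a maximal linear code of minimum distance greater than $k/20$. By maximality, the balls around its words cover $\mathbb F_2^k$. Its dual $\mathcal L$ thus has at most $B$ elements. Choose separated cosets of $\mathcal L$ greedily. Each choice excludes at most $B^2$ vectors, so we obtain at least $2^{0.42k}$ cosets.

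Draw $\omega$ uniformly from $u+\mathcal L$. By the dual distance, any set of at most $k/20$ bits of $\omega$ is uniformly distributed. Given $\omega$, draw the coordinates $\theta_p$ independently from $\operatorname{Bin}(q,1/2)$ conditioned on parity $\omega_p$. This defines $\pi_u$.

For $s<q$, we have $\sum_i(-1)^i\binom qi i^s=0$. Hence the conditional $s$th moment of $\theta_p$ does not depend on $\omega_p$. A monomial of degree at most $kq/20$ has at most $k/20$ exponents of size at least $q$. Its conditional expectation therefore depends on at most $k/20$ bits of $\omega$. Its expectation is unchanged if $\omega$ is made uniform on $\mathbb F_2^k$, which gives the law $\pi$. ∎

*Proof of Theorem 2.* It remains to obtain the bounds with $D^2/(n\lambda)$ in place of $\psi$, since we may then use whichever construction gives more. If $C>tD$, then $C/(nt)\ge\min\{1,D^2/(n\lambda)\}$, and the orthogonal construction suffices. Assume therefore that $C\le tD$. Note that $D\ge K_0\log K_0$ is large.

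*Parameters.* Put $k=\lfloor D/2\rfloor$. Let $q$ be the least odd integer with $kq/20\ge\lambda$, and set $\epsilon^2=\lambda/(100nq^2)$. We have $q\lesssim\max\{1,\lambda/D\}$, and $\lambda<D$ implies $\lambda=n$. Hence
$$q\epsilon\le1/10,\qquad\epsilon^2\gtrsim\min\{1,\ D^2/(n\lambda)\}.\tag{12}$$

Let $M=\min\{t,\lceil C\rceil\}$ and $S=2^{\lfloor k/5\rfloor}$. For large $K_0$, we have $M\le2^{k/5}$. Lemma 8 thus supplies representatives $u(i,s)\in\{0,1\}^k$ of distinct separated cosets, for all $i\in[M]$ and $s\in[S]$.

A greedy choice gives at least $(\sqrt S/2)^M$ words in $[S]^M$ with pairwise Hamming distances greater than $M/2$. Since $DM\ge C$, we can retain a set $\mathcal V$ of these words with $\max\{7,cC\}\le\log|\mathcal V|\le C$. Put
$$\tau^2=\min\left\{1,\ \frac{\log|\mathcal V|}{10m},\ \frac{\epsilon^2}{40\nu}\right\}.$$

*Classes.* Let $x=(p,x')$ be uniform on the product of $[k]$ and a Boolean cube. Let $\chi_v(x')$, $v\in\mathcal V$, be distinct nonconstant characters. Define
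$$h_v(p,x')=\Big(\sqrt k\,e_p,\ \ \big(2\epsilon\,u(i,v_i)_p\big)_{i\in[M]},\ \ \tau\chi_v(x')\Big)\in\mathbb R^{k+M+1}.$$
The class $\mathcal F$ contains the last-coordinate map $f_0$. It also contains the linear maps $f_{\alpha,i}$ with coefficient vectors
$$\big(\epsilon(2\alpha-q\mathbf 1)/\sqrt k,\ e_i,\ 0\big),\qquad i\in[M],\quad\alpha\in\{-1,\dots,q\}^k,\quad\alpha\bmod2\in\mathcal L.$$
Writing $g_\theta(x)=\epsilon(2\theta_p-q)$, we have $f_{\alpha,i}\circ h_v=g_{\alpha+u(i,v_i)}$. By (12), all predictions lie in $[-1,1]$, and all heads have norm at most $2$. Lemma 1 gives $C(\mathcal F)\le k+\log(M+1)\le D$.

*Instances.* Choose $v$ uniformly, and let $h^\star=h_v$ and $f_0^\star=f_0$. Assign types $i\in[M]$ cyclically to the training tasks. For each task of type $i$, independently draw $\theta\sim\pi_{u(i,v_i)}$ and use the head $f_{\theta-u(i,v_i),\,i}$. Its regression function is $g_\theta$.

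*Diversity.* Fix $v'\ne v$. Each type occurs at least $t/(2M)$ times, so at least $t/4$ tasks have a type $i$ with $v_i\ne v'_i$. For such a task, the coset $u(i,v_i)+\mathcal L$ differs from every coset used by $h_{v'}$. Its function $g_\theta$ therefore has squared distance at least $4\epsilon^2/20$ from every $f_{\alpha,i'}\circ h_{v'}$. It is also orthogonal to $f_0\circ h_{v'}$, and $\|g_\theta\|\ge\epsilon$ because $q$ is odd. Thus
$$\bar d(h_{v'})\ge\epsilon^2/20$$
for every realization of the heads.

Keeping the head while changing the representation costs $2\tau^2$ for $f_0$, and at most $4\epsilon^2$ for any other head. Every instance is therefore $\nu$-diverse, over all of $\mathcal F$ if $\nu\le1/80$.

*Indistinguishability.* Let $\mu=\pi_u-\pi$. By (10) and the matching moments,
$$\mathbb E_0\Big(\int p_{g_\theta}\,d\mu(\theta)\Big)^2=\sum_{\lambda<i\le n}\binom ni\iint\langle g_\theta,g_{\theta'}\rangle^i\,d\mu\,d\mu\le4\sum_{\lambda<i\le n}\left(\frac{enq^2\epsilon^2}i\right)^i.$$
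If $\lambda=n$, the sum is empty. Otherwise $\lambda=D+\log t$, and the right side is at most $4\sum_{i>\lambda}e^{-3i}\le8e^{-3\lambda}$.

In either case, the law of one task's sample is within $2e^{-D}/t$ in total variation of the mixture under $\pi$. Given $v$, the whole training sample is therefore within $2e^{-D}\le0.1$ of a law that does not depend on $v$.

The new sample has divergence at most $m\tau^2\le0.1\log|\mathcal V|$ from $\mathbb P_0$. By Fano's inequality and the total variation bound, every guess of $v$ succeeds with probability at most $0.3$. As before, risk less than $\tau^2/2$ determines $v$, and so does $\bar d<\epsilon^2/20$. These failure probabilities are averages over valid instances, so each is attained on some instance. The bounds follow from (12). ∎

### A.4 The End-to-End Rate

*Proof of Theorem 3.* Apply Theorem 1 with $\beta=1/8$. Since $\log C_\beta\lesssim D$, it gives $\bar d(\hat h)\lesssim\psi$. Fit the new task by ERM over $\mathcal F\circ\hat h$. Conditionally on $\hat h$, Lemma 3 and diversity give, with probability at least $7/8$,
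$$\|\hat g-g_0\|^2\le3\operatorname{dist}(g_0,\mathcal F\circ\hat h)^2+KD/m\le3\bar d(\hat h)/\nu+KD/m.$$
Alternatively, (3) applied to the new task alone gives risk $O((C+D)/m)$. The zero predictor has risk at most $1$. The best of these three procedures gives the upper bound.

For the lower bound, Theorem 2 gives $\mathfrak M\gtrsim\min\{1,C/m,\psi/\nu\}$. Now take $x$ uniform on $[\lfloor D\rfloor]$, the single representation $h(x)=e_x$, linear heads with coefficients in $[-1,1]$, and zero training heads. Diversity holds trivially. The Varshamov–Gilbert and Fano bounds (Tsybakov, 2009, Chapter 2), applied to coefficients $\pm c\min\{1,\sqrt{D/m}\}$, give $\mathfrak M\gtrsim\min\{1,D/m\}$. The larger of the two lower bounds has the stated order. ∎

## B Proofs in Section 4

### B.1 Neural Network Heads

*Proof of Theorem 4.* Since $\bar d\le4$, we may assume $\delta_0\le1/9$. Let $q$ be the largest odd integer at most $2/\delta_0$. Use the definitions of Appendix A.2 with
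$$R=2,\qquad\delta=2/q\in[\delta_0,2\delta_0],\qquad k=\lceil22E\rceil,\qquad L=2kq.$$
The hypothesis on $n$ ensures $L\le n/24$, so the batch sizes and variance bound in Lemma 5 remain valid. Each net $\mathcal N$ has at most $2e^E\le2^k$ points, so (6) holds.

For every fixed $\kappa\in(0,1/4]$, (4) holds with probability tending to one, uniformly in $P$. This is the uniform law of large numbers for bounded classes with uniformly finite covering numbers (van der Vaart and Wellner, 1996, Theorem 2.8.1). All distances are at most $R$, so no localization is needed, and Lemma 4 applies with $p_b=1$.

It suffices to estimate
$$\bar J(b)=\frac1t\sum_jJ(\|g_j-b\|_Q)$$
to accuracy $2^{-k-2}\delta^2$, simultaneously for all $b\in\mathcal F\circ\mathcal H$. Indeed, let $S(h,h')$ be the resulting estimate of $\sum_{b\in\mathcal N}w_b\bar J(b)$. Lemma 4 gives $S(h^\star,h')\le2\delta^2$ and $S(h,h^\star)\ge\bar d(h)/4-29\delta^2$. Minimizing $\sup_{h'}S(h,h')$ then yields $\bar d(\hat h)\lesssim\delta^2$.

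Take a $\zeta$-net of $\mathcal F\circ\mathcal H$ in $L_2(Q)$. Its size $N$ is bounded independently of $Q$ and $t$. Since $J$ is Lipschitz on $[0,2]$, for small $\zeta$ it suffices to estimate $\bar J$ on this net.

For each net point $b$, use the statistic of Lemma 5 with the whole net as $a_1,\dots,a_N$. The minimum in (8) is now at most $L^2\zeta^2+\eta$, by putting coefficient one on a net point closest to $g$. Together with (9), this bounds the bias by
$$e^{2L}\left(L^2\zeta^2+\eta+e^{3L}\kappa N/\eta\right).$$
Choose $\zeta$ and $\eta$, and then $\kappa$, small enough for the required accuracy. These choices do not depend on $t$, and neither does the resulting second-moment bound. Average the statistics over tasks. Chebyshev's inequality and a union bound over the $N$ net points complete the proof. ∎

### B.2 Robust Regression

*Proof of Theorem 5.* Use the representations and prior of the orthogonal construction, with heads $f_w(z)=z_w$ for $w\ge1$ and $f_0(z)=z_0/2$. Given a true prediction $s$, let $y=s$ with probability $(1+\gamma)/2$, and $y=-s$ otherwise. Here $\gamma=\epsilon$ if $|s|=1$, and $\gamma=\tau$ if $|s|=1/2$. This is a single conditional model shared by all tasks.

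The conditional excess absolute loss of predicting $a$ is at least $\gamma|a-s|$, with equality for $|a|\le|s|$. Thus the true prediction is Bayes optimal.

Let $v'\ne v$ and $w\ge1$. Every $a\in\mathcal F\circ h_{v'}$ is bounded by one and orthogonal to $\chi_{w,v}$, so $\mathbb E|a-\chi_{w,v}|=1$. Hence $\bar d(h_{v'})=\epsilon$. Over all of $\mathcal F$, we have $d(h_{v'})\le\max\{\epsilon,\tau/2\}$. Choose
$$\epsilon^2=\min\left\{1,\ \max\left\{\frac C{20nt},\frac D{4n}\right\}\right\},\qquad\tau=\min\left\{1,\ \sqrt{\frac C{20m}},\ \frac\epsilon\nu\right\}.$$
Every instance is then $\nu$-diverse over $\mathcal F$.

Apart from a rescaling of the new task's labels, the data have the laws considered in (11). Since $te^{D/4}\le W$, their divergence is at most $C/10+1$. Every guess of $v$ therefore fails with probability at least $1/2$.

The possible new targets have pairwise $L_1(P)$ distance $1/2$, so a predictor with excess risk less than $\tau/4$ determines $v$. On some instance, the risk is thus at least $\tau/4$ with probability at least $1/2$. ∎
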